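\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,algorithm}
\usepackage{times}
\usepackage[T1]{fontenc}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\bC}{{\mathbb C}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Retained measurements and worst-case conservativeness in set membership identification of linear time varying systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This manuscript determines how far the identification step in the adaptive model predictive control (MPC) scheme of Tanaskovic, Fagiano and Gligorovski \cite{TFG} can be improved by changing which measurements it retains. That scheme bounds $m$ drifting parameters using a fixed number of recent measurements. We allow any $n$ measurements of the record, processed exactly, and compare the resulting worst-case constraint tightening with that of the whole record. The parameters and their increments lie in cubes, and the drift bound per step is positive and at most the noise bound. We write $\kappa$ for the ratio of the parameter bound to the noise bound.

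In the worst case over regressor sequences, and up to factors depending only on $m$, the best attainable ratio of tightenings takes the values $\kappa,\kappa^{1/2},\ldots,\kappa^{1/m},1$ as $n$ grows. We find the exact value of $n$ at which each step occurs. The ratio is bounded in $\kappa$ if and only if $n\ge 2^m-1$, and a recursive rule achieves this with $2^m-1$ retained measurements. For constant parameters, $m$ measurements suffice.

The matching lower bounds use a plant with $m$ inputs. For single input Finite Impulse Response (FIR) plants with sufficiently slow drift, $2^{\lfloor m/2\rfloor}-1$ measurements are still necessary. The lower bounds do not cover estimators that store combinations of measurements. The closest earlier result is the finiteness principle for Lipschitz selections \cite{S02,FS}, in which the number $2^m$ already appears (see Remark \ref{R:prior}).

\section{Problem Statement}

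The identification in \cite{TFG} treats the outputs separately, so we consider a single measured output:
\[
\tilde y(k)=\varphi(k)^TH(k)+e(k),\qquad \varphi(k+1)=F\varphi(k)+Gu(k).
\]
Here $u(k)$ is the input, $\varphi(k)\in\bR^m$ is the known regressor, $H(k)\in\bR^m$ is unknown, and $e(k)$ is the sum of disturbance and noise. Measurements start at $k=1$. We write $\|\cdot\|$ for the maximum norm, $\cB$ for its unit ball, $|\cdot|$ for the Euclidean norm, $|v|_A=(v^TAv)^{1/2}$, and $a_+=\max\{a,0\}$.

\begin{assumption}\label{A:1}(Signal bounds)
$|e(k)|\le\epsilon$ and $\|\varphi(k)\|_1\le1$ for all $k$.
\end{assumption}

\begin{assumption}\label{A:2}(Parameter bounds)
$H(k)\in\Omega\doteq R\cB$ and $\|H(k)-H(k-1)\|\le\delta$ for all $k$.
\end{assumption}

\begin{assumption}\label{A:3}(Slow, nonzero drift bound)
$0<\delta\le\epsilon\le R$. We set $\kappa\doteq R/\epsilon$.
\end{assumption}

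Centering $\Omega$ at the origin amounts to subtracting the output of a known model. We call a sequence $x:\bZ\to\bR^m$ a \emph{trajectory} if it obeys the bounds of Assumption \ref{A:2}. A finite piece of a trajectory can always be extended by constants.

For a set $I\subseteq\{1,\ldots,t\}$ of retained measurements, the exact feasible parameter set is
\[
\cF_I(t)\doteq\{x(t): x \text{ is a trajectory},\ |\tilde y(k)-\varphi(k)^Tx(k)|\le\epsilon\ \ \forall k\in I\}.
\]
Any set that is guaranteed to contain $H(t)$ on the basis of these measurements and the assumptions alone must contain $\cF_I(t)$. For the record $\tilde y\equiv0$ we obtain
\[
X_I(t)\doteq\{x(t): x \text{ is a trajectory},\ |\varphi(k)^Tx(k)|\le\epsilon\ \ \forall k\in I\}.
\]
For every record, half the difference of two points of $\cF_I(t)$ lies in $X_I(t)$. Hence $\max_{x\in X_I(t)}c^Tx$ is the largest half-width, over all output records, of the interval $c^T\cF_I(t)$. This half-width is the tightening that parametric uncertainty imposes on an output constraint at the regressor $c$.

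Let $X(t)\doteq X_{\{1,\ldots,t\}}(t)$. We define the \emph{loss} of $I$, and the best loss attainable with $n$ measurements, as
\[
\gamma_I(t)\doteq\min\{\gamma: X_I(t)\subseteq\gamma X(t)\},\qquad
\Gamma(n)\doteq\sup_{t,\,\varphi(1),\ldots,\varphi(t)}\ \min_{\#I\le n}\gamma_I(t).
\]
The supremum runs over all regressors allowed by Assumption \ref{A:1}. Constant trajectories show that $\epsilon\cB\subseteq X(t)$, so $1\le\gamma_I(t)\le\kappa$.

Our objective is to find $\Gamma(n)$. The answer involves the integers $N_0\doteq1$ and
\begin{equation}\label{E:N}
N_L\doteq\max\Big\{\prod_{i=1}^L(m_i+1):\ m_i\in\bZ_{\ge0},\ \sum_{i=1}^Lm_i\le m\Big\},\quad 1\le L\le m.
\end{equation}
Replacing a pair $(0,p)$ with $p\ge2$ by $(1,p-1)$ increases the product, so every maximizer has all $m_i\ge1$. In particular $N_L$ is strictly increasing. Moreover,
\[
N_1=m+1,\qquad N_2=\lfloor (m+2)^2/4\rfloor,\qquad N_m=2^m,\qquad N_L\le(1+m/L)^L .
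\]

\begin{remark}
Our lower bounds are attained on the record $\tilde y\equiv0$. They therefore apply even to rules that inspect the outputs and choose $I$ with hindsight. Our upper bounds use rules that inspect only the regressors. They compare worst-case widths, rather than the widths for each individual output record.
\end{remark}

\begin{remark}
Parameter bounding under drift was studied in \cite{NM}. In adaptive MPC, complexity is commonly limited by a finite window \cite{TFG} or by polytopes with fixed normals \cite{LCA,LCK}. The latter combine many measurements into one inequality and fall outside the class considered here. Limited retention of raw data in a stochastic setting is studied in \cite{ILMS}.
\end{remark}

\section{Measurement selection algorithm}

\subsection{Recursive selection}

For each $j=1,\ldots,m$, Algorithm \ref{Alg} holds a set $P_j$ of measurements, an orthogonal projector $\Pi_j$ of rank $j$, and a radius $s_j$. The measurements in $P_j$ determine $\Pi_jH(t)$ with an error of order $s_j$. The triple is renewed when the new measurement and the lower levels together improve the radius by more than a factor of two. The design parameter $b\in[1,\kappa]$ equals $1$ in the basic version.

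\begin{algorithm}[ht]
\caption{Recursive selection of measurements}\label{Alg}
\begin{itemize}
\item[1)] For $j=1,\ldots,m$, set $P_j(0)=\emptyset$ and $s_j(0)=R$, and let $\Pi_j(0)$ be any orthogonal projector of rank $j$. Repeat steps 2)--4) for $t=1,2,\ldots$
\item[2)] Set $s_j^-(t)=s_j(t-1)+b\delta$ and
\[
A_j(t)=\frac{\varphi(t)\varphi(t)^T}{(b\epsilon)^2}+\sum_{i<j}\frac{\Pi_i(t-1)}{s_i^-(t)^2}.
\]
Define $q_j(t)\in(0,\infty]$ so that $q_j(t)^{-2}$ is the $j$th largest eigenvalue of $A_j(t)$.
\item[3)] If $q_j(t)<s_j^-(t)/2$, \emph{renew} level $j$: set $s_j(t)=q_j(t)$, let $\Pi_j(t)$ project onto $j$ leading eigenvectors of $A_j(t)$, and set $P_j(t)=\{t\}\cup\bigcup_{i<j}P_i(t-1)$. Otherwise set $s_j(t)=s_j^-(t)$ and leave $\Pi_j$ and $P_j$ unchanged.
\item[4)] Retain only the measurements in $P(t)\doteq\bigcup_jP_j(t)$.
\end{itemize}
\end{algorithm}

By induction $\#P_j(t)\le2^{j-1}$, so $\#P(t)\le2^m-1$. Also $P(t)\subseteq P(t-1)\cup\{t\}$, so a discarded measurement is never needed again.

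\subsection{Pruning to a smaller budget}

Fix $2\le L\le m$, and put $b=\kappa^{1/L}$ and $r_i=\epsilon b^i$, so that $r_L=R$. We relax the drift bound by enforcing it at only $L-1$ scales. Let $t^*=t+1/2$ and $\lambda\ge1$. Define $Y_I^\lambda(t)$ as the set of values $x(t^*)$ of maps $x:I\cup\{t^*\}\to\Omega$ such that $|\varphi(k)^Tx(k)|\le\epsilon$ for $k\in I$ and, for all $p,q\in I\cup\{t^*\}$,
\[
\delta|p-q|\le\lambda r_i\ \Longrightarrow\ \|x(p)-x(q)\|\le r_i,\qquad i=1,\ldots,L-1.
\]
This set shrinks when $I$ or $\lambda$ grows.

\begin{lemma}\label{L:prune}
Under Assumptions \ref{A:1}--\ref{A:3}, for every $I\subseteq\{1,\ldots,t\}$:
\begin{itemize}
\item[(a)] $X_I(t)\subseteq\lambda Y_I^\lambda(t)$. If $t\in I$, then $|\varphi(t)^Tv|\le2b\epsilon$ for all $v\in Y_I^\lambda(t)$.
\item[(b)] $Y_I^{2\lambda}(t')\subseteq Y_I^\lambda(t)+2b\,(\epsilon+\delta(t'-t))\cB$ for all $t'\ge t$.
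\item[(c)] If $\#I\le2^m-1$, there is $J\subseteq I$ with $\#J\le N_{L-1}-1$ and
\[
Y_J^{2^m\lambda}(t)\subseteq(m+1)^{2^m}Y_I^\lambda(t).
\]
\end{itemize}
\end{lemma}

All proofs are collected in the Appendix. We call the passage from $I$ to $J$ in (c) \emph{pruning with parameter} $\lambda$, and we set $\lambda_j=4^{mj}$. The \emph{pruned algorithm} is Algorithm \ref{Alg} with $b=\kappa^{1/L}$ and two additions. Each renewed set $P_j(t)$ is pruned with parameter $\lambda_{j-1}$. At each step, a copy of $P(t)$ is pruned with parameter $\lambda_m$ to give the selection $I(t)$.

\section{Properties of the algorithm and limits of measurement selection}

Two lemmas prepare the main results. The first shows that the projectors and radii preserve the information in the whole record, with an error that does not accumulate over time.

\begin{lemma}\label{L:complete}
Under Assumptions \ref{A:1}--\ref{A:3}, run Algorithm \ref{Alg} with any $b\in[1,\kappa]$. Suppose that $x\in\Omega$, $c\ge\sqrt m$, and $|\Pi_j(t)x|\le c\,s_j(t)$ for $j=1,\ldots,m$. Then $x\in12^mc\,b\,X(t)$.
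\end{lemma}

The second describes a record in which no measurement can be spared. Fix integers $m_1,\ldots,m_L\ge1$ and $b\ge2$, and put
\begin{equation}\label{E:scales}
\tau=\lceil\epsilon/\delta\rceil,\qquad \nu_i=\prod_{j<i}(m_j+1),\qquad \tau_i=\tau b^{i-1}\nu_i,\qquad t=\tau_{L+1}.
\end{equation}
Then $\epsilon\le\delta\tau\le2\epsilon$. A \emph{word} is a vector $a$ with digits $a_i\in\{0,\ldots,m_i\}$, and its time is $t_a=t-\sum_ia_i\tau_i$. Since $m_i\tau_i\le\tau_{i+1}-\tau_i$, the nonzero words have distinct times, which are multiples of $\tau$ in $[\tau,t-\tau]$.

A nonzero word has \emph{type} $(i,p)$ if its first nonzero digit is $a_i=p$. For such a word, and a real or complex vector $z$ indexed by the types, let
\[
f_a(z)=z_{i,p}+\sum_{j<i}w_{ij}\sum_{q=1}^{m_j}z_{j,q},
\]
where the weights satisfy $\mu^{-1}\le|w_{ij}|\le\mu$ for some $\mu\ge1$.

\begin{lemma}\label{L:tree}
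(a) Suppose that $|f_a(z(t_a))|\le\theta$ for all $a\ne0$, and that each $z_{i,p}(k)$ changes by at most $\theta\nu_i/(m_i\tau_i)$ per step. Then $|z_{i,p}(t)|\le\mu^L(L+1)\nu_i\theta$ for every type.

(b) Let $O$ contain at least a fraction $\beta>0$ of the nonzero words. There are a type $(h,p)$ and a sequence $z(k)$, real if the weights are real, such that
\[
f_a(z(t_a))=0\ \text{ for all nonzero } a\notin O,\qquad |z_{h,p}(t)|\ge\beta\nu_h,
\]
and, for all $k$ and all types $(i,q)$,
\[
|z_{i,q}(k)|\le\mu^L\nu_i,\qquad |z_{i,q}(k)-z_{i,q}(k-1)|\le4\mu^L\nu_i/\tau_{i+1}.
\]
\end{lemma}

In the three theorems below, $c_m$ and $C_m$ are positive constants that depend only on $m$.

\begin{theorem}\label{T:alg}
Under Assumptions \ref{A:1}--\ref{A:3}, for all regressor sequences and all $t$:
\begin{itemize}
\item[(a)] Algorithm \ref{Alg} with $b=1$ retains at most $2^m-1$ measurements and has loss $\gamma_{P(t)}(t)\le\sqrt m\,17^m$.
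\item[(b)] For $2\le L\le m$, the pruned algorithm retains at most $m(N_{L-1}-1)$ measurements. Its selection satisfies $\#I(t)\le N_{L-1}-1$ and $\gamma_{I(t)}(t)\le C_m\kappa^{1/L}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T:main}
Under Assumptions \ref{A:1}--\ref{A:3}, let $1\le L\le m$ and $N_{L-1}-1\le n<N_L-1$. Then
\begin{equation}\label{E:main}
\frac1{48m}\Big(1-\frac n{N_L-1}\Big)\kappa^{1/L}\ \le\ \Gamma(n)\ \le\ C_m\kappa^{1/L}.
\end{equation}
The lower bound holds for every $n<N_L-1$, already for the plant with $m$ inputs given by $F=0$, $G=\Id$. For $n\ge2^m-1$ we have $\Gamma(n)\le\sqrt m\,17^m$.
\end{theorem}

The bounds do not involve $\delta$, so making the drift slower does not remove the loss. The next result shows that the shift structure of a single input FIR regressor does not remove the exponential requirement either.

\begin{theorem}\label{T:fir}
Under Assumptions \ref{A:1}--\ref{A:3}, let $\varphi(k)=[u(k-1),\ldots,u(k-m)]^T$ with scalar $u$, and suppose that $\delta\le\epsilon/(24m\kappa)$. For each integer $1\le L\le m/2$ there are an input with $|u(k)|\le1/m$ and a time $t$ such that
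\[
\gamma_I(t)\ge c_m\kappa^{1/L}\qquad\text{whenever }\#I<2^L-1.
\]
\end{theorem}

\begin{remark}\label{R:prior}
A trajectory that fits the data is a Lipschitz selection of a set-valued map on the time axis. Fefferman and Shvartsman \cite[Theorem 1.1]{FS} consider maps from a metric space to the nonempty compact convex subsets of $\bR^m$. They prove that if every restriction to at most $2^m$ points has a $1$-Lipschitz selection, then the whole map has a selection whose Lipschitz constant depends only on $m$. The number $2^m$ is known to be optimal \cite{S02}. Our proof of Lemma \ref{L:prune}(c) adapts the use of trees and Helly's theorem in \cite{S02} to a prescribed number of scales.

To our knowledge, the thresholds and exponents below $2^m$, the recursive choice of one set of $2^m-1$ measurements that serves all directions, and the FIR lower bound are new. The proofs do not invoke the theorems of \cite{S02,FS}. Selection by maximal determinant, and replacement only after a fixed gain, are familiar from Auerbach bases and barycentric spanners \cite{AK}. For $\delta=0$, the determinant argument gives loss at most $m$ with $m$ measurements.
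\end{remark}

\begin{remark}
Theorem \ref{T:alg}(a) can be used in the controller of \cite{TFG}, with prediction horizon $h$. Put $P(k)=\emptyset$ for $k\le0$. For $t<k<t+h$, let $\cF(k|t)$ be the exact set for $H(k)$ given $P(k-h)$ and the measurements taken in $(k-h,t]$. Let $\cF(t+h|t)=\Omega$. These sets contain $H(k)$ and satisfy $\cF(k|t+1)\subseteq\cF(k|t)$, as the proof of \cite[Theorem 4.1]{TFG} requires. They are projections of polytopes, so duality still yields a quadratic program. At most $2^m-1+h$ measurements are stored.
\end{remark}

\begin{remark}
The exponents and thresholds in Theorem \ref{T:main} are exact, but we have not determined the best constants, and our $C_m$ is doubly exponential in $m$. The $L$th lower bound is informative only for $\kappa>(48m)^L$. For single input FIR plants we locate the threshold for bounded loss only between $2^{\lfloor m/2\rfloor}-1$ and $2^m-1$. Finally, the exponential cost comes from keeping measurements in their original form. The pairs $(\Pi_j,s_j)$ consist of polynomially many numbers and describe $X(t)$ up to a factor depending only on $m$.
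\end{remark}

\section{Example}

We now evaluate the rule of \cite{TFG} itself. It widens each measurement slab in proportion to its age. With an unlimited window and $\tilde y\equiv0$, it returns
\[
S(t)=\{x\in\Omega:\ |\varphi(k)^Tx|\le\epsilon+(t-k)\delta\|\varphi(k)\|_1,\ k=1,\ldots,t\}.
\]
A finite window can only enlarge this set.

\begin{proposition}\label{P:source}
Under Assumptions \ref{A:1}--\ref{A:3}, $S(t)\subseteq2\sqrt\kappa\,X(t)$ for all regressors and all $t$. For a single input FIR plant with two coefficients, there are a step input and a time $t$ for which $S(t)\subseteq\gamma X(t)$ requires $\gamma\ge\sqrt\kappa/8$.
\end{proposition}

Thus, for $m\ge2$, the rule of \cite{TFG} with unlimited memory has the same order of worst-case loss as $m$ well chosen measurements. By Theorem \ref{T:main}, no selection improves that order with fewer than $\lfloor(m+2)^2/4\rfloor-1$ measurements. Table \ref{Tab} lists all the steps for $m=6$.

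\begin{table}[ht]
\caption{Order of the best attainable loss for $m=6$.}\label{Tab}
\centering
\begin{tabular}{c|ccccccc}
\hline\hline
$n$&0--5&6--14&15--25&26--34&35--46&47--62&$\ge63$\\
\hline
$\Gamma(n)$&$\kappa$&$\kappa^{1/2}$&$\kappa^{1/3}$&$\kappa^{1/4}$&$\kappa^{1/5}$&$\kappa^{1/6}$&$1$\\
\hline
\end{tabular}
\end{table}

\section*{Appendix}

The letter $C$ denotes positive constants that depend only on $m$ and may change from line to line.

\medskip
\emph{Proof of Lemma \ref{L:prune}}. (a) Restrict a trajectory to $I$, set $x(t^*)=x(t)$, and divide by $\lambda$. This proves the inclusion. If $t\in I$, any map in the definition of $Y_I^\lambda(t)$ has $\|x(t)-x(t^*)\|\le r_1$, because $\delta/2\le r_1$. Hence $|\varphi(t)^Tx(t^*)|\le\epsilon+b\epsilon$.

(b) Take a map $x$ from the definition of $Y_I^{2\lambda}(t')$. Let $p\in I\cup\{t'^*\}$ be nearest to $t^*$. Every $q\in I\cup\{t'^*\}$ satisfies $|p-q|\le2|t^*-q|$. Assigning the value $x(p)$ to $t^*$ therefore shows that $x(p)\in Y_I^\lambda(t)$. Let $i\in\{1,\ldots,L-1\}$ be the least index with $\delta(t'-t)\le r_i$, and let $i=L$ if there is none. Then $\|x(p)-x(t'^*)\|\le2r_i$ and $r_i\le b\max\{\epsilon,\delta(t'-t)\}$.

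(c) We use the following standard fact. \emph{Any finite family of origin-symmetric convex bodies in $\bR^m$ has a subfamily of at most $m$ bodies whose intersection lies in $m\cK$ for every member $\cK$.} To see this, choose $v_1,\ldots,v_m$ in the union of the polars with maximal absolute determinant. By Cramer's rule, every vector in the union is a combination of the $v_i$ with coefficients in $[-1,1]$. The bodies whose polars supplied the $v_i$ form the subfamily.

For $1\le i\le L-1$, join $p,q\in I\cup\{t^*\}$ when $\delta|p-q|\le\lambda r_i$, and call the connected components \emph{$i$-clusters}. The $0$-clusters are the single points. These partitions are nested, and we keep them fixed while points are deleted.

Call a map on a subset of $I\cup\{t^*\}$ \emph{compatible} if it takes values in $\Omega$, satisfies $|\varphi(k)^Tx(k)|\le\epsilon$ at its points in $I$, and satisfies $\|x(p)-x(q)\|\le r_i$ within each $i$-cluster. Let $V_J$ be the set of values $x(t^*)$ of compatible maps on $J\cup\{t^*\}$. An $i$-cluster has diameter at most $2^m\lambda r_i/\delta$, so
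\begin{equation}\label{E:sandwich}
Y_J^{2^m\lambda}(t)\subseteq V_J,\qquad V_I\subseteq Y_I^\lambda(t).
\end{equation}

Start with $J=I$ and delete all points outside the $(L-1)$-cluster of $t^*$. This leaves $V_J$ unchanged, since those points can be assigned the value zero. Suppose that $\#J+1>N_{L-1}$ afterwards. Descend from the top cluster to a point $p$, always entering a subcluster with the most remaining points. Let $d_i$ be the number of nonempty $(i-1)$-clusters in the $i$-cluster of $p$. Then $\prod_id_i\ge\#J+1>N_{L-1}$, and \eqref{E:N} gives $\sum_i(d_i-1)\ge m+1$.

Partition $J\cup\{t^*\}$ into \emph{branches} $B$ with radii $\varrho_B$ as follows. One branch is $\{p\}$, with radius $0$. For each $i$, the $d_i-1$ subclusters not entered from the $i$-cluster are branches of radius $r_i$. At least $m+1$ branches do not contain $t^*$. For each of these, set
\[
\cK_B=\{v\in\bR^m:\ \text{some compatible $x$ on $B$ has } \|x(q)-v\|\le\varrho_B\ \ \forall q\in B\}.
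\]
These are symmetric polytopes containing $\epsilon\cB$. By the fact above, there is one such branch $B_0$ for which $m\cK_{B_0}$ contains the intersection of all the other $\cK_B$.

Let $x$ be compatible on $(J\setminus B_0)\cup\{t^*\}$. If $B_0\ne\{p\}$, put $v=x(p)$. Otherwise put $v=x(p')$, where $p'\ne p$ lies in the lowest cluster of $p$ that has another remaining point. In both cases $\|x(q)-v\|\le r_i$ for all remaining $q\notin B_0$ in the $i$-cluster of $p$. Thus $v$ lies in all the other $\cK_B$, and hence in $m\cK_{B_0}$.

We can therefore extend $x$ to $B_0$ by $m$ times a compatible map, with values within $m\varrho_{B_0}$ of $v$. If $q\in B_0$ and $q'\notin B_0$ share an $i$-cluster, that cluster contains $p$ and $\varrho_{B_0}\le r_i$. Hence $\|x(q)-x(q')\|\le(m+1)r_i$. It follows that $V_{J\setminus B_0}\subseteq(m+1)V_J$. Fewer than $2^m$ such deletions reach $\#J+1\le N_{L-1}$, and \eqref{E:sandwich} gives the claim. $\hfill\blacksquare$

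\medskip
\emph{Proof of Lemma \ref{L:complete}}. Define $A_{m+1}$ by the formula in step 2), and put $s_0=0$. We omit the time argument when it equals $k$. The algorithm ensures that $s_j\le2q_j$, $s_j\le s_j^-$ and $A_j\preceq A_{j+1}$.

For $0\le j<m$, let $E_j$ project orthogonally onto $j$ leading eigenvectors of $A_{j+1}$. Then
\begin{equation}\label{E:tail}
|(\Id-E_j)v|_{A_{j+1}}\le|v|/q_{j+1}\le2|v|/s_{j+1}.
\end{equation}
For $1\le j<m$, let $(\Pi,s)$ be either $(\Pi_j(k),s_j(k))$ or $(\Pi_j(k-1),s_j^-(k))$. In both cases $A_{j+1}\succeq\Pi/s^2$. Orthogonal projectors of equal rank satisfy $\|\Pi-E_j\|_2=\|\Pi(\Id-E_j)\|_2$ in the spectral norm, since both sides equal the sine of the largest principal angle. With \eqref{E:tail}, this gives
\begin{equation}\label{E:angle}
|\Pi v|\le s|v|_{A_{j+1}},\qquad\|\Pi-E_j\|_2\le2s/s_{j+1}.
\end{equation}

Let $K_j=12^{m-j}c$. For $j=m,m-1,\ldots,0$ we construct sequences $\xi(k),\chi(k)$, $1\le k\le t$, with $\xi(t)=x$ and
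\begin{equation}\label{E:ind}
|\xi(k)-\xi(k-1)|\le K_jb\delta,\qquad|\chi|_{A_{j+1}}\le K_j,\qquad|\xi-\chi|\le K_js_j.
\end{equation}
For $j=m$, take $\chi=0$ and $\xi(k)=(1-b\delta(t-k)/s_m(t))_+\,x$. Then \eqref{E:ind} holds, because $|x|\le cs_m(t)$ and $s_m(k)\ge s_m(t)-b\delta(t-k)$.

Suppose that $\xi,\chi$ satisfy \eqref{E:ind} at level $j+1$, and write $K=K_{j+1}$. Put
\[
\rho=\xi-\chi,\qquad\chi'=\xi-E_j\rho=\chi+(\Id-E_j)\rho .
\]
By \eqref{E:tail}, $|\chi'|_{A_{j+1}}\le3K$. If $j=0$, then $\chi'=\xi$ and the construction is complete. If $j\ge1$, \eqref{E:angle} gives, for both choices of $(\Pi,s)$,
\begin{equation}\label{E:near}
|\Pi\xi-E_j\rho|\le|\Pi\chi|+\|\Pi-E_j\|_2|\rho|\le3Ks.
\end{equation}

At a renewal of level $j$ we have $s_j\le s_j^-/2$, so \eqref{E:near} implies
\[
|(\Pi_j(k)-\Pi_j(k-1))\xi(k)|\le3K(s_j^-+s_j)\le9K(s_j^--s_j).
\]
At all other times, the first and last expressions are both zero. Hence $g(k)\doteq\Pi_j(k)\xi(k)$ satisfies
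\begin{equation}\label{E:jump}
|g(k)-g(k-1)|\le10Kb\delta+9K\,(s_j(k-1)-s_j(k)).
\end{equation}

Define $\bar g$ backwards in time. Set $\bar g(t)=0$, and obtain $\bar g(k-1)$ by moving from $\bar g(k)$ towards $g(k-1)$ by the distance $10Kb\delta$, stopping on arrival. We claim that $|\bar g-g|\le9Ks_j$. At time $t$ this follows from the hypothesis on $x$. If it holds at time $k$, then \eqref{E:jump} gives
\[
|\bar g(k)-g(k-1)|\le10Kb\delta+9Ks_j(k-1),
\]
so it holds at time $k-1$.

Now set $\xi'=\xi-\bar g$. Then $\xi'(t)=x$, the increments of $\xi'$ are at most $11Kb\delta$, and \eqref{E:near} gives $|\xi'-\chi'|=|E_j\rho-\bar g|\le12Ks_j$. Thus $\xi',\chi'$ satisfy \eqref{E:ind} at level $j$.

At level $0$ we have $\xi=\chi$, so $|\varphi(k)^T\xi(k)|\le K_0b\epsilon$ for every $k$. Project each $\xi(k)$ onto the Euclidean ball of radius $\sqrt mR$. This projection fixes $x$, does not increase distances, and multiplies each vector by a number in $(0,1]$. Dividing the result by $K_0b$ gives a trajectory showing that $x/(K_0b)\in X(t)$. $\hfill\blacksquare$

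\medskip
\emph{Proof of Lemma \ref{L:tree}}. The \emph{parent} of a nonzero word is obtained by setting its first nonzero digit to zero. The words form a tree with root $0$, and the root has one child of each type. A word of type $(i,p)$ has one child of each type $(j,q)$ with $j<i$. Its subtree has $\nu_i$ words, and its time precedes that of its parent by $p\tau_i\le m_i\tau_i$.

(a) We show by induction on $i$ that $|z_{i,p}(t_a)|\le\mu^{i-1}i\nu_i\theta$ for every word $a$ of type $(i,p)$. Comparing with the child of type $(j,q)$ gives $|z_{j,q}(t_a)|\le\mu^{j-1}(j+1)\nu_j\theta$. Since $\sum_{j<i}m_j\nu_j=\nu_i-1$, the bound on $f_a$ yields
\[
|z_{i,p}(t_a)|\le\theta+\mu^{i-1}i(\nu_i-1)\theta\le\mu^{i-1}i\nu_i\theta .
\]
Comparing the root with its children in the same way proves (a).

(b) Given numbers $c_a$ for the nonzero words, define $z$ as follows. For each word $a$ of type $(i,q)$ with parent $a'$, put $z_{i,q}=c_a$ on $[t_a,t_{a'}]$. For a fixed type, the times $t_{a'}$ are distinct multiples of $\tau_{i+1}$, and the intervals have length at most $\tau_{i+1}/2$. They are therefore at least $\tau_{i+1}/2$ apart. Interpolate linearly between them and extend by constants. For $a$ of type $(i,q)$ we then have
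\begin{equation}\label{E:children}
f_a(z(t_a))=c_a+\sum_{d\text{ child of }a}w_{i,j(d)}\,c_d,
\end{equation}
where $j(d)$ is the first entry of the type of $d$.

The subtrees of the children of the root partition the nonzero words. Hence some child $a^1$, of type $(h,p)$, has at least $\beta\nu_h$ words of $O$ in its subtree. For each such word $o$, consider the path $a^1,\ldots,a^r=o$. Put the coefficient $1$ on $a^1$, and obtain each later coefficient from the previous one by dividing by minus the weight of the connecting edge. Put zero off the path. Then \eqref{E:children} vanishes except at $o$.

Let $c$ be the sum of these assignments over all such $o$. Then $z_{h,p}(t)=c_{a^1}\ge\beta\nu_h$. A word of type $(i,q)$ lies on at most $\nu_i$ paths, so its coefficient has modulus at most $\mu^L\nu_i$. The bounds on $z$ and its increments follow from the interpolation. $\hfill\blacksquare$

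\medskip
\emph{Proof of Theorem \ref{T:alg}}. The cardinality bounds hold by construction.

(a) Let $\sigma_j^2=m2^{j-1}$. We claim that every trajectory with $|\varphi(k)^Tx(k)|\le\epsilon$ on $P_j(t)$ satisfies $|\Pi_j(t)x(t)|\le\sigma_js_j(t)$. This holds at $t=0$. Assume it at time $t-1$ for all levels. A trajectory that satisfies the measurements in $P_i(t-1)$ then has
\[
|\Pi_i(t-1)x(t)|\le\sigma_is_i(t-1)+\sqrt m\,\delta\le\sigma_is_i^-(t).
\]
This proves the claim for levels that are not renewed. For a renewed level $j$, it gives $|x(t)|_{A_j(t)}^2\le1+\sum_{i<j}\sigma_i^2\le\sigma_j^2$, and the claim follows from $A_j(t)\succeq\Pi_j(t)/s_j(t)^2$. Lemma \ref{L:complete} now yields $\gamma_{P(t)}(t)\le12^m\sigma_m\le\sqrt m\,17^m$.

(b) Pruning does not affect $\Pi_j$ or $s_j$. We have $R\ge b\epsilon$ and $\|A_j\|_2\le(b\epsilon)^{-2}+\sum_{i<j}(s_i^-)^{-2}$. Induction therefore gives
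\begin{equation}\label{E:floor}
s_j(t)^{-2}\le2^{j-1}(b\epsilon)^{-2}.
\end{equation}
We show by induction on $j$ that, for all $t'\ge t$,
\begin{equation}\label{E:valid}
x\in Y_{P_j(t)}^{\lambda_j}(t')\ \Longrightarrow\ |\Pi_j(t)x|\le C\,(s_j(t)+b\delta(t'-t)).
\end{equation}
If level $j$ has not been renewed by time $t$, then $s_j(t)\ge R$ and \eqref{E:valid} is immediate. Otherwise let $k\le t$ be its last renewal, and let $Q=\{k\}\cup\bigcup_{i<j}P_i(k-1)$.

For $v\in Y_Q^{\lambda_{j-1}}(k)$, Lemma \ref{L:prune}(a) gives $|\varphi(k)^Tv|\le2b\epsilon$. The induction hypothesis gives $|\Pi_i(k-1)v|\le Cs_i^-(k)$ for $i<j$. Thus $|v|_{A_j(k)}\le C$, and so $|\Pi_j(k)v|\le Cs_j(k)$. By Lemma \ref{L:prune}(c), the same bound holds, with a larger $C$, on $Y_{P_j(k)}^{2^m\lambda_{j-1}}(k)$.

Since $\lambda_j\ge2^{m+1}\lambda_{j-1}$, Lemma \ref{L:prune}(b) shows that the point $x$ in \eqref{E:valid} satisfies
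\[
|\Pi_j(t)x|\le C\,(s_j(k)+b\epsilon+b\delta(t'-k)).
\]
Together with \eqref{E:floor} and $s_j(t)=s_j(k)+b\delta(t-k)$, this proves \eqref{E:valid}. The induction has $m$ steps, so $C$ does not depend on time.

Finally, Lemma \ref{L:prune}(a),(c) gives $X_{I(t)}(t)\subseteq CY_{P(t)}^{\lambda_m}(t)$. By \eqref{E:valid}, every $x\in X_{I(t)}(t)$ satisfies $|\Pi_j(t)x|\le Cs_j(t)$ for all $j$. Lemma \ref{L:complete} bounds the loss by $Cb=C\kappa^{1/L}$. $\hfill\blacksquare$

\medskip
\emph{Proof of Theorem \ref{T:main}}. The upper bounds follow from Theorem \ref{T:alg} and, for $L=1$, from $\gamma_\emptyset(t)\le\kappa$.

For the lower bound, let $m_1,\ldots,m_L$ attain \eqref{E:N}, and put
\[
\beta=1-\frac n{N_L-1},\qquad b=\big\lfloor(\kappa/N_L)^{1/L}\big\rfloor .
\]
Note that $N_L^{1/L}\le2m/L$. If $b<2$, then $\kappa^{1/L}<4m$ and the claimed bound is below $1$. We may therefore assume $b\ge2$ and use \eqref{E:scales} with all $w_{ij}=1$.

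Index the coordinates of $x\in\bR^m$ by the types, and set
\begin{equation}\label{E:coord}
z_{i,p}=\frac{x_{i,p}}{2m_ib^{i-1}}.
\end{equation}
Define the regressors by $\varphi(t_a)^Tx=f_a(z)$ for $a\ne0$, and by $\varphi(k)=0$ at all other times. Then $\|\varphi(k)\|_1\le\frac12\sum_{i\ge1}b^{1-i}\le1$. With $F=0$ and $G=\Id$, the input $u(k)=\varphi(k+1)$ generates these regressors.

Since $\delta\tau\le2\epsilon$, every trajectory in the definition of $X(t)$ satisfies the hypotheses of Lemma \ref{L:tree}(a) with $\theta=\epsilon$. Hence
\begin{equation}\label{E:full}
|z_{i,p}|\le(L+1)\nu_i\epsilon\qquad\text{on }X(t).
\end{equation}

A set $I$ with $\#I\le n$ omits at least a fraction $\beta$ of the $N_L-1$ times $t_a$, $a\ne0$. Multiply the sequence from Lemma \ref{L:tree}(b) by $b\epsilon/8$ and convert it to $x(k)$ by \eqref{E:coord}. Using $m_i\nu_i\le\nu_{i+1}\le N_L$, we obtain
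\[
\|x(k)\|\le\frac{\epsilon N_Lb^L}4\le R,\qquad
\|x(k)-x(k-1)\|\le\max_i\frac{\epsilon\,m_i\nu_i}{\tau\,\nu_{i+1}}\le\delta .
\]
So $x$ is a trajectory, and $\varphi(k)^Tx(k)=0$ for all $k\in I$. Its endpoint lies in $X_I(t)$ and has $|z_{h,p}|\ge\beta\nu_hb\epsilon/8$. Comparison with \eqref{E:full} gives
\[
\gamma_I(t)\ge\frac{\beta b}{8(L+1)}.
\]
Finally, $b\ge\frac23(\kappa/N_L)^{1/L}\ge L\kappa^{1/L}/(3m)$ and $L+1\le2L$, which proves \eqref{E:main}. $\hfill\blacksquare$

\medskip
\emph{Proof of Theorem \ref{T:fir}}. Let $b=\lfloor\kappa^{1/L}\rfloor$. If $b<2$, the claim holds with $c_m\le1/2$. Otherwise use \eqref{E:scales} with all $m_i=1$, and write $z_i$ for $z_{i,1}$. We will realize each $f_a$ as a value of the frequency response.

\emph{Coordinates.} Put $\omega_i=\pi/2+i/(Lb)$ and $\zeta_i=\exp(-\mathrm i\omega_i)$ for $i=1,\ldots,L$, where $\mathrm i$ is the imaginary unit. For $x\in\bR^m$, let $\hat x(\zeta)=\sum_{l=1}^mx_l\zeta^{l-1}$, and let $D_j(x)$ be the divided difference of $\hat x$ at $\zeta_1,\ldots,\zeta_j$. Define
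\[
\pi_{ij}=\prod_{l<j}(\zeta_i-\zeta_l)\quad(j\le i),\qquad z_j=\pi_{jj}D_j(x),\qquad w_{ij}=\pi_{ij}/\pi_{jj}.
\]
The distance between distinct nodes lies between $1/(2Lb)$ and $1/b$. Hence $C^{-1}b^{1-j}\le|\pi_{ij}|\le b^{1-j}$, and we may take $\mu\le C$. Newton's interpolation formula gives $\hat x(\zeta_i)=f_a(z)$ for every word $a$ of type $(i,1)$.

The real linear map $D:\bR^m\to\bC^L$ depends continuously on $1/b\in[0,1/2]$, with coincident nodes at $1/b=0$. Its restriction to polynomials of degree below $2L$ is invertible throughout this range. Indeed, a real polynomial in its kernel has $L$ zeros in the open lower half-plane, counted with multiplicity, and also their $L$ conjugates. By compactness, $D$ and the inverse of this restriction are uniformly bounded. Therefore $|z_j|\le Cb^{1-j}\|x\|$, and $x\mapsto z$ has a real linear right inverse with
\begin{equation}\label{E:inverse}
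\|x\|\le C\max_jb^{j-1}|z_j|.
\end{equation}

\emph{Input.} Let $W=\lceil4m\kappa\rceil$ and $\alpha_a(k)=(1-|k-t_a|/W)_+$. For each word $a$ of type $(i,1)$, apply the burst
\[
u(k)=\frac1m\,\alpha_a(k)\cos(\omega_ik)
\]
on the support of $\alpha_a$, and let $u=0$ elsewhere. The hypothesis on $\delta$ gives $\delta(W+m)\le\epsilon/4$ and $\tau\ge4(W+m)$. The windows $|k-t_a|\le W+m$ are thus disjoint and contained in $[1,t]$. The regressors vanish outside them, and within each window they involve only its own burst.

For a trajectory $x$ and $k$ in the window of $a$,
\begin{equation}\label{E:burst}
\Big|\varphi(k)^Tx(k)-\frac{\alpha_a(k)}m\,\mathrm{Re}\big[\exp(\mathrm i\omega_i(k-1))\,f_a(z(t_a))\big]\Big|\le\frac\epsilon2 .
\end{equation}
Indeed, replacing $x(k)$ by $x(t_a)$ causes an error of at most $\delta(W+m)\le\epsilon/4$. Replacing each $\alpha_a(k-l)$ by $\alpha_a(k)$ causes an error of at most $mR/W\le\epsilon/4$.

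\emph{The whole record.} Consider a trajectory in the definition of $X(t)$. Apply \eqref{E:burst} at $k=t_a$ and $k=t_a+1$. At these times $\alpha_a\ge1/2$, and $\sin\omega_i\ge\cos(1/2)$. Hence $|f_a(z(t_a))|\le C\epsilon$. Each $z_j$ changes by at most $Cb^{1-j}\delta\le C\epsilon\nu_j/\tau_j$ per step. Lemma \ref{L:tree}(a) gives $|z_j|\le C\epsilon$ on $X(t)$.

\emph{The retained measurements.} If $\#I<2^L-1$, some window contains no point of $I$. Apply Lemma \ref{L:tree}(b) with $O$ consisting of the word of that window, so that $\beta\ge2^{-L}$. Multiply the resulting sequence by $cb\epsilon$ and apply the right inverse. By \eqref{E:inverse},
\[
\|x(k)\|\le Cc\,b^L\epsilon\le CcR,\qquad\|x(k)-x(k-1)\|\le Cc\,\epsilon/\tau\le Cc\,\delta .
\]
For $c>0$ small enough in terms of $m$, this is a trajectory. By \eqref{E:burst}, $|\varphi(k)^Tx(k)|\le\epsilon/2$ for all $k\in I$. Its endpoint therefore lies in $X_I(t)$ and has $|z_h|\ge2^{-L}cb\epsilon$. Since $b\ge\kappa^{1/L}/2$, we conclude that $\gamma_I(t)\ge c_m\kappa^{1/L}$. $\hfill\blacksquare$

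\medskip
\emph{Proof of Proposition \ref{P:source}}. Put $T=\sqrt\kappa\,\epsilon/\delta$. For $x\in S(t)$ and $k\le t$, let $x(k)=(1-(t-k)/T)_+\,x$. This sequence stays in $\Omega$ and has increments at most $R/T=\sqrt\kappa\,\delta$. Moreover, $|\varphi(k)^Tx(k)|\le\epsilon+\delta T\le2\sqrt\kappa\,\epsilon$. Hence $x\in2\sqrt\kappa X(t)$.

For the lower bound, let $\alpha=\kappa^{-1/2}$. Take $u(k)=1/2$ for $k\le0$ and $u(k)=(1-\alpha)/2$ for $k\ge1$, and let $t=2+\lceil T\rceil$. The vector $[R,-R]^T$ is orthogonal to every regressor except $\varphi(2)$. Its inner product with $\varphi(2)$ has modulus $\alpha R/2=\delta T/2$, while $\|\varphi(2)\|_1\ge1/2$. Thus $[R,-R]^T\in S(t)$.

On the other hand, every trajectory in the definition of $X(t)$ satisfies
\[
\frac\alpha2|x_1(2)|=|(\varphi(1)-\varphi(2))^Tx(2)|\le2\epsilon+\delta\le3\epsilon .
\]
Therefore $|x_1(t)|\le6\sqrt\kappa\,\epsilon+\delta\lceil T\rceil\le8\sqrt\kappa\,\epsilon$. It follows that $\gamma\ge R/(8\sqrt\kappa\,\epsilon)=\sqrt\kappa/8$. $\hfill\blacksquare$

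\end{document}
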